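\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Sharp uniqueness criteria for a class of monotone stochastic fractional differential variational inequalities with controlled L\'evy jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study stochastic fractional differential variational inequalities of order $\alpha\in(\frac12,1)$ with L\'evy jump when the variational inequality is merely monotone. The constraint set is compact and convex, and the inequality is affine in the state. The multiplier enters the dynamics, including the noise, through state-independent matrices that satisfy the usual positive definiteness condition. We ask when there is a unique solution for all Lipschitz coefficients and all monotone mappings. In state dimension at least two, this holds if and only if the multiplier is absent from the Brownian term and acts only on jumps of finite total intensity. In dimension one, it holds under an Osgood-type integral test with exponent $1/(1-\alpha)$, which admits controlled jumps of infinite variation. The test is also necessary for truncated symmetric $\beta$-stable jumps, where it reads $\beta\le1$, and for positive jumps with a regularly varying density of index $-2$. For the density $z^{-2}(\log\frac1z)^{-\kappa}$ it reads $\kappa\ge\alpha$.
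\end{abstract}

\section{Introduction}

Differential variational inequalities (DVIs) were developed by Pang and Stewart \cite{PS}, and a version driven by Brownian motion was introduced by Zhang et al. \cite{ZCHL}. To allow for memory and jumps, Zeng, Zhang and Huang \cite{ZZH} considered the following stochastic fractional differential variational inequality (SFDVI) with L\'evy jump:
\begin{equation}\label{general}
\begin{cases}
dx=b(t,x,u)dt+\sigma_1(t,x,u)(dt)^\alpha+\sigma(t,x,u)dW+\int_\YY G(t,x,u,y)\tilde N(dt,dy),\\
\langle F(t,\omega,x,u),v-u\rangle\ge0,\quad\forall v\in K,
\end{cases}
\end{equation}
where $\alpha\in(\frac12,1)$. They showed that its unique solution is stable under perturbations of the mappings and Mosco perturbations of $K$. Their theory assumes that $F$ is strongly monotone in the multiplier $u$. Then $u$ is a Lipschitz function of $x$, and it may enter every term of the equation.

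Strong monotonicity fails in basic models such as relays, dry friction and spatial price equilibria with constant transport costs. There $u$ is a discontinuous, set-valued function of $x$. For deterministic systems the usual substitute is a positivity condition on the way $u$ acts on $F$ through the state. Stewart \cite{St08} proved uniqueness for index-one DVIs when the corresponding matrix is symmetric positive definite; see also \cite{TBP}. Stewart and Wendt \cite{SW} treated convolution complementarity problems of fractional index less than one, and Stewart \cite{St14} showed that uniqueness fails for indices between one and two. Related theories cover multivalued stochastic equations \cite{GRR,MRS}, time-fractional monotone equations with additive noise \cite{LRS}, and reflection through a kernel of bounded variation \cite{WC}. In these works the multiplier does not enter the noise.

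A distinctive feature of \eqref{general} is that it does. Without strong monotonicity, the noise coefficient is then discontinuous, and Tanaka's equation \cite{RY} shows that pathwise uniqueness is in danger. For stable noise it can fail even with H\"older coefficients \cite{BBC}, although monotonicity of the coefficient helps \cite{LM,Fo}. Those results concern equations without memory. In \eqref{general}, the multiplier that makes the noise irregular also supplies a dissipative fractional drift. This raises the question of how much noise the multiplier can carry before the dissipation stops guaranteeing uniqueness.

We study this question for the control-affine system
\begin{equation}\label{S}
\begin{cases}
dx(t)=[b(t,x(t-))+Bu(t)]dt+[\sigma_1(t,x(t-))+Eu(t)](dt)^\alpha\\
\qquad\quad+[\sigma(t,x(t-))+\Sigma u(t)]dW(t)+\int_\YY[G(t,x(t-),y)+\Gamma(y)u(t)]\tilde N(dt,dy),\\
x(0)=p_0,\\
\langle Cx(t-)+\Phi(t,u(t)),v-u(t)\rangle\ge0,\quad\forall v\in K,\quad dt\otimes\PP\text{-a.e.}
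\end{cases}
\end{equation}
Here $x\in\R^p$, $K\subset\R^q$ is compact and convex, $\Phi$ is monotone and may vanish, and $CE$ is symmetric positive definite. The jump intensity is $\nu$. We call $(C,E,\Sigma,\Gamma)$ \emph{uniquely solvable} if \eqref{S} has exactly one solution for every choice of the remaining data (Definition \ref{def}). Our contributions are the following.
\begin{description}
\item[(i)] For $p\ge2$, unique solvability holds if and only if $\Sigma=0$ and $\nu(\Gamma\ne0)<\infty$. Otherwise uniqueness fails already for a single relay with deterministic autonomous coefficients (Theorem \ref{criterion}).
\item[(ii)] For $p=q=1$ the answer is different. Unique solvability holds if $\Sigma=0$ and
\begin{equation}\label{H}
H(r):=\int_\YY\min\Big(\frac{\Gamma^2}{r},r\Big)d\nu+\Big|\int_{|\Gamma|>r}\Gamma\,d\nu\Big|
\end{equation}
has a nonincreasing majorant $\ell\ge1$, slowly varying at $0$, such that
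\begin{equation}\label{osgood}
\int_0^1\frac{dr}{r\,\ell(r)^{1/(1-\alpha)}}=\infty
\end{equation}
(Theorem \ref{main}). This covers all controlled jumps of finite variation, as well as truncated symmetric Cauchy noise.
\item[(iii)] The test is exact for positive jumps with a regularly varying density of index $-2$, and for truncated symmetric stable jumps (Theorems \ref{onesided} and \ref{stable}). In particular the exponent $1/(1-\alpha)$ is optimal.
\item[(iv)] When $\Sigma=0$ and $\nu(\Gamma\neq0)<\infty$, the state is stable under uniform perturbations of the mappings and Mosco perturbations of $K$ if and only if $\Gamma=0$ (Theorem \ref{stab}).
\end{description}
The counterexamples to uniqueness are built on suitable stochastic bases, and those in (iii) use random data. We do not claim that the test is necessary for every scalar L\'evy measure.

The proof of (ii) starts from an $L^1$ inequality of Kato type for the fractional derivative. In deterministic problems this idea is classical; see \cite{CGL}. Here it meets two obstacles. First, the Brownian integral has no derivative of order $\alpha$. We show that its contribution is nevertheless absorbed by the remainder in Kato's inequality. Second, the controlled jumps may have infinite variation. We estimate them separately at each size of the difference of two solutions, and integration over all sizes produces \eqref{osgood}.

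Section 2 collects notation and tools. Section 3 proves (i) and (iv), and Section 4 proves (ii) and (iii). Section 5 gives two applications, and Section 6 concludes.

\section{Preliminaries}

\subsection{Tools from fractional calculus and stochastic analysis}

Fix $T>0$, $\alpha\in(\frac12,1)$, and a L\'evy measure $\nu$ on a bounded Borel set $\YY\subset\R^d\setminus\{0\}$. A \emph{stochastic basis} is a filtered probability space satisfying the usual conditions. It carries an $(\mathcal F_t)$-Brownian motion $W$ of dimension $l\ge1$ and an $(\mathcal F_t)$-Poisson measure $N$ with intensity $dt\,\nu(dy)$. We write $\tilde N$ for the compensated measure and $\mathsf L(t)=\int_0^t\int_\YY y\tilde N(ds,dy)$.

Functions of time vanish for $t<0$, and $\Delta_hf(t)=f(t)-f(t-h)$. The symbol $\lesssim$ means inequality up to a constant depending only on the fixed data. As in \cite{ZZH}, integration against $(dt)^\alpha$ is the operator
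$$
Jf(t)=\alpha\int_0^t(t-s)^{\alpha-1}f(s)\,ds .
$$

\begin{lemma}\label{frac}
\begin{itemize}
\item[(i)] $|\Delta_hJf|\le2h^\alpha\|f\|_\infty$, and $|Jf(t)|^2\lesssim\int_0^t|f|^2ds$ for $t\le T$.
\item[(ii)] The set $\{t>0:|Jf(t)|\ge m\}$ has measure $\lesssim(\|f\|_{L^1}/m)^{1/(1-\alpha)}$.
\item[(iii)] Let $\omega_\eta(h)=h^{-1-\alpha}\min(1,h/\eta)$ and $f\in L^1(0,T)$. Then $\frac{\sin\pi\alpha}{\pi}\int_0^\infty\omega_\eta(h)\Delta_hJf\,dh$ is the convolution of $f$ with a probability density on $\R_+$. It tends to $f$ in $L^1(0,T)$ as $\eta\downarrow0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is elementary, and (ii) is the weak-type inequality for fractional integrals \cite[Chapter V]{Stein}. With the weight $h^{-1-\alpha}\one_{h>\eta'}$, part (iii) is Marchaud's inversion formula \cite[Section 6]{SKM}. Average it over $\eta'\in(0,\eta)$.
\end{proof}

\begin{lemma}\label{weight}
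Let $S$ be a square integrable martingale on $[t_0,t]$ with $S(t_0)=0$. Let $v$ be adapted, left-continuous, nondecreasing and bounded below by a positive constant. Then
$$
\EE(|S(t)|-v(t))^+\le\EE\int_{t_0}^t\frac{d\langle S\rangle}{v}.
$$
\end{lemma}
\begin{proof}
We have $(|S|-v)^+\le S^2/v$. Since $1/v$ is nonincreasing, integration by parts gives $S(t)^2/v(t)\le\int_{t_0}^tv^{-1}d(S^2)$. Take expectations.
\end{proof}

The next lemma is a standard passage to the limit going back to Skorokhod. We write $\mathbb D$ for the Skorokhod space.

\begin{lemma}\label{limit}
Let $Z=AW+\int_0^\cdot\int_\YY\gamma\,\tilde N$, where $A$ is a matrix and $\gamma\in L^2(\nu)$. Let $a_j$ be uniformly bounded predictable processes, and let $x_j$ be adapted and c\`adl\`ag. Suppose that $(a_j,(x_j,W,\mathsf L,Z))$ converges in law in $L^2(0,T)\times\mathbb D$ to $(a,(x,W,\mathsf L,Z))$. Then the limit is defined on a stochastic basis on which $x$ is adapted and $a$ has a predictable version. For each $t$, the integrals $\int_0^ta_jdZ$ and $\int_0^ta_jdW$ converge in law, jointly with this vector, to $\int_0^ta\,dZ$ and $\int_0^ta\,dW$.
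\end{lemma}
\begin{proof}
Use the augmented filtration of $(\int_0^\cdot a\,ds,x,W,\mathsf L)$. Independence of the increments of $(W,\mathsf L)$ from the past passes to the limit. The left derivative of $\int_0^\cdot a\,ds$ gives a predictable version of $a$.

Divide $[0,T]$ into $m$ equal cells, and let $\Pi_ma$ equal, on each cell, the mean of $a$ over the preceding cell. The integrals of $\Pi_ma_j$ are finite sums, so they converge in law. Moreover $\lim_m\lim_j\EE\|\Pi_ma_j-a_j\|_{L^2}^2=0$. It\^o's isometry completes the proof.
\end{proof}

\subsection{Monotone SFDVI with L\'evy jump}

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $C\in\R^{q\times p}$ and $E\in\R^{p\times q}$, and $CE$ is symmetric positive definite. The map $\Sigma:\R^q\to\R^{p\times l}$ is linear, and $\Gamma\in L^2(\nu;\R^{p\times q})$.
\item[(ii)] $B\in\R^{p\times q}$, and $p_0$ is $\mathcal F_0$-measurable and square integrable. The coefficients $b,\sigma_1,\sigma,G$ are predictable and uniformly Lipschitz in $x$, where $G$ takes values in $L^2(\nu;\R^p)$. Their values at $x=0$ belong to $L^2(dt\otimes\PP)$.
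\item[(iii)] $K$ is nonempty, compact and convex. The mapping $\Phi(t,\omega,u)$ is predictable in $(t,\omega)$, and continuous and monotone in $u\in\R^q$. For every $R$, $\EE\int_0^T\sup_{|u|\le R}|\Phi|^2dt<\infty$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. For bounded predictable $u$, the state equation in \eqref{S} has a unique adapted c\`adl\`ag solution $x[u]$ with $\EE\sup_t|x[u]|^2<\infty$. This follows from Lemma \ref{frac}(i), Doob's inequality and Picard iteration. By the same estimates, $x[u]$ is Lipschitz in $u\in L^2(dt\otimes\PP)$, and uniqueness holds up to any stopping time.

\begin{defn}\label{def}
A solution of \eqref{S} is a pair $(x[u],u)$, with $u$ predictable and $K$-valued, that satisfies the variational inequality. Multipliers that agree $dt\otimes\PP$-a.e. are identified. The quadruple $(C,E,\Sigma,\Gamma)$ is \emph{uniquely solvable} if \eqref{S} has exactly one solution on every stochastic basis and for all data as in Assumption \ref{ass}(ii)--(iii).
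\end{defn}

\section{Finitely many controlled jumps and the criterion in higher dimensions}

We begin with a positive result that holds in every dimension. Its first step adapts the coercivity in a negative Sobolev norm that is used for convolution complementarity problems \cite{SW,Stbook}.

\begin{thm}\label{finite}
If $\Sigma=0$ and $\nu(\Gamma\ne0)<\infty$, then $(C,E,\Sigma,\Gamma)$ is uniquely solvable.
\end{thm}
\begin{proof}
Step 1: Coercivity when $\Gamma=0$. Extend all integrands by zero beyond $T$. Let $\hat f$ be the Laplace transform of $f$, let $a=\alpha/2$ and $\lambda\ge1$, and put
$$
\|f\|_s^2=\frac1{2\pi}\EE\int_\R|\lambda+i\xi|^{2s}|\hat f(\lambda+i\xi)|^2d\xi .
$$
Thus $\|f\|_0^2=\EE\int_0^\infty e^{-2\lambda t}|f|^2dt$. The symbol of $J$ is a positive multiple of $(\lambda+i\xi)^{-\alpha}$. Hence, uniformly in $\lambda$,
$$
\|f\|_0\le\lambda^{-a}\|f\|_a,\qquad\|Jf\|_a\lesssim\|f\|_{-a}\le\|f\|_0,\qquad\Big\|\int_0^\cdot f\Big\|_a\le\lambda^{\alpha-1}\|f\|_{-a}.
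$$
If $S$ is a martingale with $S(0)=0$ and $d\langle S\rangle=f^2dt$, It\^o's isometry gives $\EE|\hat S(\lambda+i\xi)|^2=|\lambda+i\xi|^{-2}\|f\|_0^2$. Since $\alpha<1$, it follows that $\|S\|_a\lesssim\|f\|_0$.

For $w=u_1-u_2$ and $Y=x[u_1]-x[u_2]$, these bounds give
$$
\|Y-EJw\|_a\lesssim\lambda^{\alpha-1}\|w\|_{-a}+\lambda^{-a}\|Y\|_a .
$$
Also $\operatorname{Re}(\lambda+i\xi)^{-\alpha}\ge\cos(\pi\alpha/2)|\lambda+i\xi|^{-\alpha}$. By Plancherel's theorem we can therefore fix $\lambda$ so large that
\begin{equation}\label{coercive}
\|Y\|_a^2\lesssim\|w\|_{-a}^2\lesssim\EE\int_0^Te^{-2\lambda t}\langle CY,w\rangle\,dt .
\end{equation}

Step 2: Solvability when $\Gamma=0$. The predictable $K$-valued processes form a bounded closed convex set for $\|\cdot\|_0$. On this set, $\mathbb F(u)=Cx[u]+\Phi(\cdot,u)$ is continuous, and it is strictly monotone by \eqref{coercive}. So the associated variational inequality has a unique solution \cite[Chapter III]{KS}. It is equivalent to the pointwise inequality: test with processes equal to a point of $K$ on a predictable set and to $u$ elsewhere.

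Uniqueness also holds locally. Suppose that two pairs solve the system on $[0,\tau)$, where $\tau$ is a stopping time. Applying \eqref{coercive} to $u_1$ and $u_2\one_{[0,\tau]}+u_1\one_{(\tau,T]}$ shows that they agree there.

Step 3: Interlacing. Let $(\tau_i,y_i)$, $i\ge1$, be the successive points of $N$ with $\Gamma(y_i)\ne0$, and let $\bar\Gamma=\int\Gamma d\nu$. By the compensation formula, predictable processes that agree a.e. on $[0,\tau_j]\cap[0,T]$ agree a.s. at those $\tau_1,\dots,\tau_j$ that lie in $[0,T]$. For $j\ge0$, let $u^j$ solve \eqref{S} with the controlled jump integral replaced by
$$
\sum_{i\le j}\Gamma(y_i)u^{j-1}(\tau_i)\one_{t\ge\tau_i}-\bar\Gamma\int_0^tu\,ds .
$$
Step 2 applies, since this only changes $B$ and adds known predictable terms to $b$ and $G$. By induction and local uniqueness, $u^j=u^{j-1}$ a.e. before $\tau_j$. Hence $u^j$ solves \eqref{S} before $\tau_{j+1}$. The same induction shows that every solution agrees with $u^j$ before $\tau_{j+1}$. Since $\tau_j\to\infty$, the theorem follows.
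\end{proof}

For $p\ge2$ the hypothesis cannot be weakened. The reason is that a coordinate on which the fractional drift does not act can feed a small Brownian term. This term keeps a relay switching at full amplitude, and the controlled noise in turn keeps that coordinate away from zero.

\begin{thm}\label{criterion}
Let $p\ge2$. Then $(C,E,\Sigma,\Gamma)$ is uniquely solvable if and only if $\Sigma=0$ and $\nu(\Gamma\ne0)<\infty$. If this condition fails, then on some stochastic basis \eqref{S} has two solutions with $p_0=0$, $\Phi=0$, $K$ a segment, and bounded deterministic autonomous coefficients. The same is true when $p=1$ and $\Sigma\ne0$.
\end{thm}
\begin{proof}
In view of Theorem \ref{finite}, we need only construct the example. Choose $e\in\R^q$ with $\Sigma e\ne0$ or $\nu(\Gamma e\ne0)=\infty$, and put
$$
Z=(\Sigma e)W+\int_0^\cdot\!\!\int_\YY\Gamma e\,\tilde N,\qquad c=C^Te,\qquad K=[-e,e],\qquad\varphi(x)=\min(1,|x|).
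$$
Note that $c^TEe>0$. The multiplier $u=ae$ satisfies the variational inequality if $a=-\sgn Y$ a.e., where $Y=c^Tx$.

Step 1: The coefficients. All coefficients not specified below are zero. In Case A, when $c^T\Sigma e\ne0$, we specify none. This covers $p=1$, $\Sigma\neq0$, if $e$ is chosen with $\Sigma e\ne0$.

Otherwise let $\sigma(x)dW=\varphi(x)Ee\,dW_1$. Choose a unit vector $n\perp Ee$, if possible such that $n^TZ$ has a Gaussian part or infinitely many jumps. Put $\gamma=n^T\Gamma e$. There are three cases.
\begin{itemize}
\item Case B: $n^TZ$ has infinite variation. We add nothing further.
\item Case C: $n^TZ$ has finite variation and infinitely many jumps. Choose $B$ with $Be=n\int\gamma\,d\nu$.
\item Case D: no such $n$ exists. Choose $B$ as in Case C, and let $b(x)=\varphi(x)n$. Here the columns of $\Sigma e$ are parallel to $Ee$ and orthogonal to $c$. So $\Sigma e=0$, and the jump times of $Z$ are dense.
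\end{itemize}
In every case $(0,0)$ is a solution.

Define $x_j=x[a_je]$ recursively by $a_j=-\sgn(c^Tx_j(i/j))$ on $(i/j,(i+1)/j]$, with $\sgn0=1$. Thus $|a_j|=1$. By Aldous' criterion \cite{Al} and Lemma \ref{frac}(i), $(x_j,W,\mathsf L,Z)$ is tight in $\mathbb D$. Pass to a subsequence with limit $(x,W,\mathsf L,Z)$, and write $Y_j=c^Tx_j$.

Step 2: In Cases B, C and D, $n^Tx\ne0$ $dt\otimes\PP$-a.e. Let $\zeta_j=n^Tx_j$. Let $m$ be a subsequential weak limit of the distributions of $(\zeta_j(t),a_j(t))$ under $dt\otimes\PP$. Its first marginal is the distribution of $n^Tx(t)$. In Cases B and C, denote by $\cL_a$ the generator of $\zeta_j$ under the constant control $a=\pm1$.

In Case B, $\zeta_j=\int a_j\,d(n^TZ)$. For $f(\zeta)=(\zeta^2+\varepsilon^2)^{1/2}$, the function $\cL_af$ is continuous and nonnegative. It\^o's formula gives $\int\cL_af\,dm\le\sup_j\EE|\zeta_j(T)|<\infty$. On the other hand,
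$$
\cL_af(0)=\frac{|n^T\Sigma e|^2}{2\varepsilon}+\int\big(\sqrt{\gamma^2+\varepsilon^2}-\varepsilon\big)d\nu\longrightarrow\infty\qquad(\varepsilon\downarrow0).
$$
Hence $m(\zeta=0)=0$.

In Case C, $\zeta_j$ is the sum of its jumps. Take $f(\zeta)=\min(|\zeta|,\varepsilon)$ and $k_\varepsilon=\int\min(|\gamma|,\varepsilon)d\nu$, so that $k_\varepsilon/\varepsilon\to\infty$. The continuous function $\cL_af(\zeta)=\int[f(\zeta+a\gamma)-f(\zeta)]d\nu$ is bounded by $k_\varepsilon$. It equals $k_\varepsilon$ at $0$ and is $O(\varepsilon)$ at each fixed $\zeta\ne0$. Since $|\int\cL_af\,dm|\le\varepsilon$, division by $k_\varepsilon$ and dominated convergence give $m(\zeta=0)=0$.

In Case D, the jumps of $x_j$ and $Z$ have the same modulus, and this passes to the limit. So $x$ vanishes identically on no interval, and $\int_0^t\varphi(x)ds$ is strictly increasing. The difference $n^Tx-\int_0^\cdot\varphi(x)ds$ is a step function with finitely many jumps. Hence $n^Tx$ has finitely many zeros.

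Step 3: $Y\ne0$ $dt\otimes\PP$-a.e. Fix $\delta>0$, and let $O=\{|x|>\delta\}$, or $O=\R^p$ in Case A. We claim that for some $c_0>0$, all small $h$, and all $j$ and $t\le T-h$,
\begin{equation}\label{anti}
\PP\big(|Y_j(t+h)-Y_j(t)|\ge c_0\sqrt h\mid\mathcal F_t\big)\ge c_0\quad\text{on }\{x_j(t)\in O\}.
\end{equation}
On this event the Brownian part of the increment has conditional second moment at least a constant times $h$, and fourth moment $O(h^2)$. So the Paley--Zygmund inequality applies to it. The two drifts are $O(h^\alpha)=o(\sqrt h)$. The compensated jumps of size at most $\varepsilon$ have variance $\lesssim h\int_{|\Gamma e|\le\varepsilon}|\Gamma e|^2d\nu$. Larger jumps occur with probability $O_\varepsilon(h)$ and have compensator $O_\varepsilon(h)$. Taking first $\varepsilon$ and then $h$ small proves \eqref{anti}.

Multiply \eqref{anti} by $\one_{|Y_j(t)|<\eta}$, apply the portmanteau theorem, and let $\eta\downarrow0$. For a.e. $t$ we obtain
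$$
\PP(Y(t)=0,\ Y(t+h)\ne0)\ge c_0\,\PP(Y(t)=0,\ x(t)\in O).
$$
The time integral of the left side tends to zero with $h$, by continuity of translations in $L^1$. Letting $\delta\downarrow0$ and using Step 2 proves the assertion.

Step 4: By Step 3, in a Skorokhod representation we have $a_j\to a=-\sgn Y$ and $\varphi(x_j)\to\varphi(x)$ in $L^2(0,T)$ almost surely. Lemma \ref{limit} shows that $(x,ae)$ solves \eqref{S}. Since $|a|=1$ a.e., it differs from $(0,0)$.
\end{proof}

Stability of the kind studied in \cite{ZZH} requires more than unique solvability. Recall that Mosco convergence of closed convex sets $K_n\subset\R^q$ to a nonempty compact set $K$ is the same as convergence in the Hausdorff distance $d_H$.

\begin{thm}\label{stab}
Let $\Sigma=0$ and $\nu(\Gamma\ne0)<\infty$. Perturb $b,\sigma_1,\sigma,G,\Phi$ uniformly by at most $\varepsilon_n\to0$, and let $K_n\to K$ in the sense of Mosco, with Assumption \ref{ass} preserved. Let $x_n$ and $x$ be the corresponding states. If $\Gamma=0$, then
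$$
\EE\int_0^T|x_n-x|^2dt\lesssim\varepsilon_n+d_H(K_n,K).
$$
If $\nu(\Gamma\ne0)>0$, there are data for which the left side does not tend to zero.
\end{thm}
\begin{proof}
Let $\Gamma=0$. By Gronwall's inequality, the perturbation changes $x[v]$ and $\mathbb F(v)$ by $O(\varepsilon_n)$ in $L^2$, uniformly in $v$. Test the two variational inequalities with the projections $P_Ku_n$ and $P_{K_n}u$. This gives
$$
\EE\int_0^Te^{-2\lambda t}\langle\mathbb F(u_n)-\mathbb F(u),u_n-u\rangle dt\lesssim\varepsilon_n+d_H(K_n,K),
$$
and \eqref{coercive} yields the estimate.

Now let $\nu(\Gamma e\ne0)>0$. Take $K_n=K=[-e,e]$, $B=\bar\Gamma$, and all other data zero, so that $x=0$. Put $w_n=e\sin nt$ and $\Phi_n=-CEJw_n$. Then $\Phi_n\to0$ uniformly. By local uniqueness $u_n=w_n$ up to $\tau_1$, so $x_n(\tau_1)=\Gamma(y_1)e\sin(n\tau_1)+o(1)$. The second moment of this variable on $\{\tau_1<T/2\}$ stays away from zero. On the same event, the second moment of $x_n(\tau_1+h)-x_n(\tau_1)$ is $\lesssim h$. Hence $x_n\not\to0$ in $L^2(dt\otimes\PP)$.
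\end{proof}

\section{The integral test for scalar SFDVI with L\'evy jump}

In this section $p=q=1$. By Theorem \ref{criterion} we must take $\Sigma=0$. Replacing $u$ by $Eu$ and multiplying the inequality by a positive constant, we may assume that $C=E=1$. This does not affect the validity of the test. Put $Z=\int_0^\cdot\int_\YY\Gamma\tilde N$. With $H$ as in \eqref{H}, $H(r)/r$ is Pruitt's function of $Z$ \cite{Pr}. We use Potter's bounds and Karamata's theorem for slowly varying functions \cite[Section 1.5]{BGT}.

\subsection{Existence and uniqueness}

\begin{lemma}\label{max}
If $w,z$ are bounded and $w(Jw+z)\le0$ a.e. on $[0,t]$, then $\sup_{[0,t]}|Jw|\le\sup_{[0,t]}|z|$.
\end{lemma}
\begin{proof}
Let $k=\sup_{[0,t]}|z|$ and $v=Jw$. Then $w\le0$ a.e. on $\{v>k\}$, and $\one_{v>k}\Delta_hv\ge\Delta_h(v-k)^+$ by convexity. Lemma \ref{frac}(iii) gives
$$
0\ge\int_0^t\one_{v>k}w\,ds\ge\frac{\sin\pi\alpha}\pi\int_0^\infty h^{-1-\alpha}\int_{t-h}^t(v-k)^+ds\,dh .
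$$
Hence $v\le k$. The lower bound is symmetric.
\end{proof}

\begin{thm}\label{main}
Suppose that $H\le\ell$, where $\ell:(0,\infty)\to[1,\infty)$ is nonincreasing, slowly varying at $0$, and satisfies \eqref{osgood}. Then $(1,1,0,\Gamma)$ is uniquely solvable. The solution is the limit, in $L^2(dt\otimes\PP)$ for both components, of the solutions with $\Gamma$ replaced by $\Gamma_k=\Gamma\one_{|\Gamma|>1/k}$.
\end{thm}
\begin{proof}
Rescaling $x$ and $u$ by the same factor, assume $K\subset[-\frac12,\frac12]$. Fix $\delta=(1-\alpha)/2$ and $\beta\in(1,1/\alpha)$. For $0<|w|\le1$ and $\theta>0$, the bound $H(\theta/|w|)\le\ell(\theta)$ gives
\begin{equation}\label{three}
\int_{|w\Gamma|\le\theta}w^2\Gamma^2d\nu\le|w|\theta\ell(\theta),\qquad
\nu(|w\Gamma|>\theta)\le\frac{|w|\ell(\theta)}\theta,\qquad
\Big|\int_{|w\Gamma|>\theta}w\Gamma d\nu\Big|\le|w|\ell(\theta).
\end{equation}
Since $\ell$ is nonincreasing, the same bounds hold for each $\Gamma_k$. The second bound also shows that $\pi_k:=(\int_{|\Gamma|\le1/k}|\Gamma|^\beta d\nu)^{1/\beta}\to0$. Set $\Gamma_\infty=\Gamma$ and $\pi_\infty=0$.

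Step 1: The difference of two solutions. Let $k\le j\le\infty$, and let $(x_1,u_1)$ and $(x_2,u_2)$ be solutions for $\Gamma_k$ and $\Gamma_j$. Put $Y=x_1-x_2$ and $w=u_1-u_2$. Adding the two variational inequalities gives $wY\le0$ a.e. Moreover
\begin{equation}\label{diff}
Y=J(w+f_1)+\int_0^\cdot(f_0+Bw)ds+V+M+P .
\end{equation}
Here $|f_0|+|f_1|\lesssim|Y|$ a.e., $V$ is a martingale with $d\langle V\rangle\lesssim Y^2dt$, and
$$
M=\int_0^\cdot\!\!\int_\YY w\Gamma_k\tilde N,\qquad P=\int_0^\cdot\!\!\int_\YY u_2(\Gamma_k-\Gamma_j)\tilde N .
$$
The Burkholder--Davis--Gundy inequality with exponent $\beta<2$ gives
\begin{equation}\label{P}
\EE|\Delta_hP(t)|\lesssim\pi_kh^{1/\beta},\qquad\EE\sup_t|P(t)|\lesssim\pi_k .
\end{equation}
Let $R=Y-Jw-M$ and $U_0(t)=\sup_{s\le t}(|M(s)|+|R(s)|)$. By Lemma \ref{max}, $|Jw|\le U_0$ and $|Y|\le2U_0$.

Fix $r_0,\varepsilon\in(0,1)$ and let $U=\max(r_0,U_0)$. For $r\in[r_0,1]$ define $\tau=T\wedge\inf\{t:U(t)>r\}$ and
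\begin{gather*}
h_r=\Big(\frac\varepsilon{\ell(r)}\Big)^{1/(1-\alpha)},\qquad m(r)=\frac1r\EE\int_0^\tau U\,dt,\\
a(r)=\EE\int_0^\tau|w|\,dt,\qquad a_\delta(r)=\EE\int_0^\tau\Big(\frac rU\Big)^\delta|w|\,dt .
\end{gather*}
The implied constants below do not depend on $r,r_0,\varepsilon,k,j$.

Let $\phi=-\sgn w$ where $w\ne0$, and $\phi=\sgn Y$ elsewhere. Then $\phi w=-|w|$ and $\phi Y=|Y|$ a.e. Consequently $\phi(t)\Delta_hY(t)=\Delta_h|Y|(t)+d(t,t-h)$, where
$$
d(t,s)=(1-\phi(t))Y^+(s)+(1+\phi(t))Y^-(s)\ge0 .
$$
Since $\int_0^\tau\Delta_h|Y|dt=\int_{\tau-h}^\tau|Y|dt\ge0$, we obtain Kato's inequality with its remainder:
\begin{equation}\label{kato}
\EE\int_0^\tau\phi\,\Delta_hY\,dt\ge D(h):=\EE\int_0^\tau d(t,t-h)\,dt .
\end{equation}

Step 2: The uncontrolled noise. We show that for $0<h\le1$,
\begin{equation}\label{Vterm}
\EE\int_0^\tau\phi\,\Delta_hV\,dt-\frac\alpha h\int_0^hD(s)\,ds\lesssim r\,h^{1-\delta}m(r)^\delta .
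\end{equation}
Define
$$
V_\pm(t)=\int_0^{t\wedge\tau}\one_{\pm Y(s-)>0}\,dV(s),\qquad I_\pm(t)=\frac\alpha h\int_{t-h}^t\one_{s\le\tau}Y^\pm(s)\,ds .
$$
Then $V=V_++V_-$ on $[0,\tau]$, and $d\langle V_\pm\rangle\lesssim r\one_{s\le\tau}Y^\pm ds$. For a constant $v_0>0$, apply Lemma \ref{weight} on $[t-h,t]$ with $v(s)=v_0+\frac\alpha h\int_{t-h}^s\one_{s'\le\tau}Y^\pm ds'$. Together with Jensen's inequality, this gives
$$
\EE\big(|\Delta_hV_\pm(t)|-I_\pm(t)\big)^+\lesssim v_0+rh\,\EE\log\Big(1+\frac{I_\pm(t)}{v_0}\Big)\lesssim v_0+rh\Big(\frac{\EE I_\pm(t)}{v_0}\Big)^{\delta/(1-\delta)}.
$$
Letting $v_0$ decrease to $(rh)^{1-\delta}(\EE I_\pm(t))^\delta$ bounds the right side by twice this number. Since $\int_0^T\EE I_\pm dt\le2r\,m(r)$, H\"older's inequality yields
$$
\int_0^T\EE\big(|\Delta_hV_\pm|-I_\pm\big)^+dt\lesssim r\,h^{1-\delta}m(r)^\delta .
$$
For $t<\tau$ write
$$
\phi\,\Delta_hV=(\phi-1)\Delta_hV_++(\phi+1)\Delta_hV_-+\Delta_h(V_+-V_-).
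$$
The first two terms are handled by the preceding estimate and the identity
$$
\EE\int_0^\tau[(1-\phi)I_++(1+\phi)I_-]\,dt=\frac\alpha h\int_0^hD(s)\,ds .
$$
The integral of the last term over $[0,\tau]$ is at most $h\sup|V_+-V_-|$. By Doob's inequality its expectation is $\lesssim hr\,m(r)^{1/2}$. As $m(r)\le T$, this proves \eqref{Vterm}.

Step 3: The controlled jumps. We show that
\begin{equation}\label{Mterm}
\int_0^{h_r}h^{-1-\alpha}\,\EE\int_0^\tau|\Delta_hM|\,dt\,dh\lesssim r\,h_r^{-\alpha}m(r)+\varepsilon\,a_\delta(r).
\end{equation}
For $h\le h_r$, use the predictable nondecreasing threshold $\theta(s)=U(s-)h/h_r$, which is at most $r$ on $[0,\tau]$. Before $\tau$, the jumps of $M$ have modulus at most $2r$. On $[0,\tau)$ we can therefore split $M$ into three parts:
\begin{itemize}
\item the martingale $S$ of compensated jumps with $|w\Gamma_k|\le\theta$, stopped at $\tau$;
\item the sum of the jumps with $\theta<|w\Gamma_k|\le2r$;
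\item minus the compensator of all jumps with $|w\Gamma_k|>\theta$.
\end{itemize}
Lemma \ref{weight} with $v=\theta$ and the first bound in \eqref{three} give
$$
\EE\,\one_{t<\tau}|\Delta_hS(t)|\le\EE\,\one_{t<\tau}\theta(t)+\EE\int_{t-h}^t\one_{s\le\tau}|w|\ell(\theta)\,ds .
$$
By the second bound, $\int_{\theta<|w\Gamma_k|\le2r}|w\Gamma_k|d\nu\le|w|\ell(\theta)(1+\log(2r/\theta))$. The third bound controls the compensator. Potter's bound gives $\ell(\theta)(1+\log(2r/\theta))\lesssim\ell(r)(r/\theta)^\delta$. Altogether,
$$
\EE\int_0^\tau|\Delta_hM|\,dt\lesssim\frac h{h_r}\,r\,m(r)+h\,\ell(r)\Big(\frac{h_r}h\Big)^\delta a_\delta(r).
$$
Since $\delta<1-\alpha$ and $h_r^{1-\alpha}\ell(r)=\varepsilon$, integration in $h$ proves \eqref{Mterm}.

Step 4: The estimate at one level. Let $v=J(w+f_1)$, so that $|v|\lesssim U$. By Lemma \ref{frac}(iii) and dominated convergence,
$$
a(r)=\EE\int_0^\tau\phi f_1\,dt-\frac{\sin\pi\alpha}\pi\lim_{\eta\downarrow0}\int_0^\infty\omega_\eta(h)\,\EE\int_0^\tau\phi\,\Delta_hv\,dt\,dh .
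$$
The first term and the range $h>h_r$ contribute $\lesssim r\,h_r^{-\alpha}m(r)$. For $h\le h_r$, substitute for $v$ from \eqref{diff} and use \eqref{P}--\eqref{Mterm}. The ordinary drift contributes $\lesssim h_r^{1-\alpha}(r\,m(r)+a(r))$, and $h_r^{1-\alpha}\le\varepsilon$.

The terms containing $D$ are finite for each $\eta$, and their sum is nonpositive. Indeed, $h^\alpha\omega_\eta(h)$ is nonincreasing, so $\alpha\int_s^\infty\omega_\eta(h)h^{-1}dh\le\omega_\eta(s)$. Hence
$$
\int_0^{h_r}\omega_\eta(h)\frac\alpha h\int_0^hD(s)\,ds\,dh\le\int_0^{h_r}\omega_\eta(s)D(s)\,ds .
$$
We conclude that
\begin{equation}\label{budget}
a(r)\lesssim r\,h_r^{-\alpha}\big(m(r)+h_r^{1-\delta}m(r)^\delta\big)+\varepsilon\,a_\delta(r)+\pi_k .
\end{equation}

Step 5: Integration over the levels. Put
$$
\Lambda(\rho)=\int_\rho^1h_r\frac{dr}r,\qquad\mathcal A=\int_{r_0}^1a(r)h_r^\alpha\frac{dr}{r^2}<\infty .
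$$
For a.e. $t$, the conditions $t<\tau$ and $U(t)\le r$ are equivalent. So Fubini's theorem gives $\int_{r_0}^1m(r)\,dr/r\le T$. Moreover, for $0<\rho<1$,
$$
\int_\rho^1\Big(\frac r\rho\Big)^\delta h_r^\alpha\frac{dr}{r^2}\lesssim\int_\rho^1h_r^\alpha\frac{dr}{r^2}.
$$
This is clear for $\rho\ge\frac12$. For $\rho<\frac12$, the left side is $\lesssim h_\rho^\alpha/\rho$ by Potter's bound, and the right side is at least $h_\rho^\alpha/(2\rho)$ by monotonicity. Taking $\rho=U(t)$ gives $\int_{r_0}^1a_\delta(r)h_r^\alpha r^{-2}dr\lesssim\mathcal A$.

Multiply \eqref{budget} by $h_r^\alpha r^{-2}$, integrate, and use H\"older's inequality. We now fix $\varepsilon$, independently of $r_0,k,j$, so small that the term containing $a_\delta$ is absorbed. This yields
\begin{equation}\label{A}
\mathcal A\lesssim1+\Lambda(r_0)^{1-\delta}+\pi_k/r_0 .
\end{equation}
Since $a_\delta(r_0)=a(r_0)$, we may also absorb that term in \eqref{budget} at $r=r_0$:
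\begin{equation}\label{bottom}
a(r_0)\lesssim r_0h_{r_0}^{-\alpha}+\pi_k .
\end{equation}

If $U_0(T)>r$, then $\sup_{t\le\tau}|M|\ge r/2$ or $\sup_{t\le\tau}|R|\ge r/2$. For $M$, use \eqref{three} with $\theta=r$, together with the inequalities of Doob and Markov. For $R$, use \eqref{P}, the bound $\EE\sup_{t\le\tau}|\int_0^tBw|\lesssim a(r)$, and
$$
\EE\sup_{t\le\tau}\Big|Jf_1+\int_0^tf_0+V\Big|^2\lesssim\EE\int_0^\tau U^2dt\le r^2m(r).
$$
We obtain $\PP(U_0(T)>r)\lesssim\ell(r)a(r)/r+m(r)+\pi_k/r$. Integrate this against $h_r\,dr/r$, and use $h_r\ell(r)=\varepsilon h_r^\alpha$ and \eqref{A}. For $r_0<\rho<1$ it follows that
\begin{equation}\label{final}
\PP(U_0(T)>\rho)\lesssim\frac{1+\Lambda(r_0)^{1-\delta}+\pi_k/r_0}{\Lambda(r_0)-\Lambda(\rho)} .
\end{equation}

Step 6: Conclusion. By \eqref{osgood}, $\Lambda(r_0)\to\infty$ as $r_0\downarrow0$. For $k=j=\infty$, \eqref{final} gives $U_0=0$. Hence $Y=0$ and $Jw=0$, so $w=0$ a.e. This proves uniqueness.

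For finite $k$, Theorem \ref{finite} provides a solution $(x^k,u^k)$. Let $k\to\infty$ and then $r_0\downarrow0$ in \eqref{final}. This shows that $U_0(T)\to0$ in probability, uniformly in $j\ge k$. Since $\EE\int_0^T|w|dt\le a(r_0)+T\,\PP(U_0(T)>r_0)$, \eqref{bottom} gives
$$
\limsup_{k,j\to\infty}\EE\int_0^T|u^k-u^j|\,dt\lesssim r_0h_{r_0}^{-\alpha}.
$$
The right side tends to zero with $r_0$, by slow variation. So the bounded sequence $u^k$ converges in $L^2(dt\otimes\PP)$ to a predictable $K$-valued process $u$. Gronwall's inequality gives $\EE\sup_t|x^k-x[u]|^2\to0$. The variational inequality passes to the limit along an a.e. convergent subsequence.
\end{proof}

\subsection{Sharpness of the test}

Let $\mu$ be the L\'evy measure of $Z$, that is, the image of $\nu$ under $\Gamma$, restricted to $\R\setminus\{0\}$. Both counterexamples rest on the following lemma.

\begin{lemma}\label{realize}
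Let $w_j,f_j$ be predictable, with $w_j\in\{-1,0,1\}$ and $|f_j|\le1$. Let $\rho_j\to0$, and put $M_j=\rho_j+\int_0^\cdot w_jdZ$ and $Y_j=M_j+J(w_j+f_j)$. Suppose that
\begin{itemize}
\item[(i)] $w_jY_j\le0$ and $|f_j|\le|Y_j|$ a.e.;
\item[(ii)] the laws of $(w_j,f_j)$ are tight in $L^2(0,T)$;
\item[(iii)] $\PP(|M_j(T)|\ge\rho)\ge\frac12$ for some $\rho>0$ and all $j$.
\end{itemize}
Then on some stochastic basis \eqref{S} has two solutions with $K=[-1,1]$ and $\Phi$ independent of $u$.
\end{lemma}
\begin{proof}
The martingales $M_j$ are tight, jointly with the noise, by Aldous' criterion. Lemma \ref{limit} gives predictable $w\in\{-1,0,1\}$ and $f$ such that $Y=\int_0^\cdot w\,dZ+J(w+f)$ satisfies $wY\le0$ and $|f|\le|Y|$ a.e. By (iii), $w$ is not a.e. zero.

Let $\chi=\one_{w=0}$ and $\xi=J\chi+\int_0^\cdot\chi\,dZ$. Write $f(t)=k(t)Y(t-)$ a.e., with $k$ predictable and $|k|\le1$. Set
$$
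\sigma_1(t,x)=k(t)(x-\xi(t-)),\qquad\Phi(t)=-\xi(t-)-\chi(t)|Y(t-)|,
$$
and let the other data vanish. The two pairs $(x,u)=(\xi\pm Y,\chi\pm w)$ satisfy the state equation. Where $w\ne0$, we have $|u|=1$ and $u(x+\Phi)=wY\le0$. Where $w=0$, we have $u=1$ and $x+\Phi=\pm Y-|Y|\le0$. So both pairs satisfy the variational inequality.
\end{proof}

\begin{thm}\label{onesided}
Let $\mu(dz)=k(z)z^{-2}\one_{(0,z_0)}(z)dz$, where $k$ is positive and continuous on $(0,z_0]$ and slowly varying at $0$. Put $Q(r)=\int_{z>r}z\,\mu(dz)$. Then $(1,1,0,\Gamma)$ is uniquely solvable if and only if
\begin{equation}\label{testQ}
\int_0^{z_0/2}\frac{dr}{r\,Q(r)^{1/(1-\alpha)}}=\infty .
\end{equation}
In particular, for $k(z)=(\log\frac1z)^{-\kappa}$ and $z_0<1$, it is uniquely solvable if and only if $\kappa\ge\alpha$.
\end{thm}
\begin{proof}
By Karamata's theorem, $Q$ is slowly varying, $\vartheta:=k/Q\to0$, and $H\sim Q$ at $0$. So under \eqref{testQ}, Theorem \ref{main} applies with $\ell$ a multiple of $1+Q$.

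Suppose that the integral converges. Put $\gamma=1/(1-\alpha)$, $r_n=2^{-n}$, $Q_n=Q(r_n)$ and $\vartheta_n=\vartheta(r_n)$. Comparison with integrals and the identity $Q'(r)=-k(r)/r$ give, for large $n_0$,
\begin{equation}\label{sums}
\sum_{n\ge n_0}\big(Q_n^{-\gamma}+\vartheta_nQ_n^{-1/8}\big)<\infty .
\end{equation}
We verify the hypotheses of Lemma \ref{realize} with $f_j=0$ and $\rho_j=r_j$, $j>n_0$. The index $j$ is omitted.

Step 1: The control. Work on $[0,\infty)$, and let $\Theta=J|w|$. We alternate active periods, in which $w(t)=-\sgn M(t-)$, with pauses, in which $w=0$. The first period is active. An active period ends when $\Theta\ge|M|/2$, and a pause ends when $\Theta\le|M|/4$. Let $T_n=\inf\{t:|M(t)|\ge r_n\}$, and set $w=0$ after $T_{n_0}$. Inside active periods $|Jw|<|M|/2$, so (i) holds.

While $|M|\ge m$, a completed active period either lasts at least $(m/8)^{1/\alpha}$ or changes $M$ by at least $m/4$. A change of sign requires a jump of size at least $2m$. By optional stopping and $\EE[M]_T\lesssim1$, we obtain the following fact.
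\begin{quote}
$(*)$ From any stopping time until $|M|$ first falls below $m$, the expected number of switches of $w$ in $[0,T]$ is bounded in terms of $m$ and $T$.
\end{quote}
So the construction is well defined as long as $\inf|M|>0$. Estimate \eqref{down} below, with $n=j$, shows that this always holds.

Step 2: Two estimates. For even $g$, the drift of $g(M)$ is $|w|\,\cL g(|M|)$, where
$$
\cL g(x)=\int[g(x-z)-g(x)+zg'(x)]\,\mu(dz),\qquad x>0.
$$
Suppose that $|g(x')|\le A\max(|x'/x|^{1/2},|x'/x|^{-1/2})$ for all $x'$, and that $x|g'|+x^2|g''|\le A$ on $[x/2,x]$. Split the integral at $x/2$, $x$ and $2x$, and use Karamata's theorem. For small $x$ this gives
\begin{equation}\label{gen}
\cL g(x)=Q(x)\big[g'(x)+O(A\vartheta(x)/x)\big].
\end{equation}

Let $r=r_n$, $n_0\le n\le j$. For $g(x)=\min(|x|/r,2)^{1/2}$ and $n_0$ large, \eqref{gen} gives $\cL g\ge Q_n/(4r)$ on $(0,r]$. Hence $\EE[\int_{S\wedge T_n}^{T_n}|w|dt\mid\mathcal F_S]\lesssim r_n/Q_n$ for every stopping time $S$. By the energy inequality \cite[Chapter VI]{DM}, $A_n=\int_0^{T_n}|w|dt$ satisfies
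\begin{equation}\label{moments}
\sup_{n,j}\EE(A_nQ_n/r_n)^i<\infty\quad\text{for every }i\ge1 .
\end{equation}

Next let $g_0$ be smooth and nonincreasing on $(0,\infty)$, with $g_0(s)=s^{-1/2}$ for $s\le\frac14$ and $g_0(s)=0$ for $s\ge1$. Consider
$$
g(x)=g_0(|x|/r)+c_1\vartheta_n(|x|/r)^{-1/4}.
$$
By \eqref{gen}, $\cL$ applied to the first summand is nonpositive for $x\le r/4$. For $r/4\le x\le r_{n_0}$ it is $\lesssim\vartheta(x)Q(x)x^{-1}(x/r)^{-1/2}$. For the second summand it is at most $-\frac18c_1\vartheta_nQ(x)x^{-1}(x/r)^{-1/4}$. Potter's bound gives $\vartheta(x)\lesssim\vartheta_n(x/r)^{1/4}$ for $r/4\le x\le r_{n_0}$. So $\cL g\le0$ on $(0,r_{n_0}]$ for a large fixed $c_1$.

Apply optional stopping from $T_n$, truncating $g$ near $0$. We obtain
\begin{equation}\label{down}
\PP\Big(\inf_{t\ge T_n}|M(t)|<s\,r_n\Big)\lesssim\vartheta_ns^{1/2},\qquad0<s\le\tfrac14 .
\end{equation}

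Step 3: The total length of the pauses. Let $m_n=\min(r_n,\inf_{t\ge T_n}|M(t)|)$. During the pauses in $[T_n,T_{n-1})$ we have $\Theta\ge m_n/4$. By Lemma \ref{frac}(ii), their total length is $\lesssim(A_{n-1}/m_n)^\gamma$. Writing $\xi_n=A_{n-1}Q_n/r_n$ and $\zeta_n=r_n/m_n$, we get
$$
T_{n_0}\lesssim A_{n_0}+\sum_{n_0<n\le j}(\xi_n\zeta_n/Q_n)^\gamma .
$$
By \eqref{moments} and \eqref{down},
\begin{align*}
\EE\min\big(1,(\xi_n\zeta_n/Q_n)^\gamma\big)&\le\EE(4\xi_n/Q_n)^\gamma+\PP(\xi_n>Q_n^{1/2})+Q_n^{-1/8}\,\EE[\zeta_n^{1/4};\zeta_n>4]\\
&\lesssim Q_n^{-\gamma}+\vartheta_nQ_n^{-1/8},
\end{align*}
uniformly in $j$ and in large $n_0$. By \eqref{sums}, we can fix $n_0$ so that $\PP(T_{n_0}\le T)\ge\frac12$ for all $j$. This is (iii).

Step 4: Tightness. By \eqref{moments}, $w\one_{[0,T_n]}$ is small in $L^2(dt\otimes\PP)$ for large $n$, uniformly in $j$. For fixed $n$, the total variations of $w\one_{(T_n,T]}$ are tight, by \eqref{down} and $(*)$. Bounded sets of functions of bounded variation are relatively compact in $L^2(0,T)$. Hence (ii) holds.

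Finally, for $k(z)=(\log\frac1z)^{-\kappa}$ with $\kappa<1$, $Q(r)$ is comparable to $(\log\frac1r)^{1-\kappa}$, and for $\kappa\ge1$ it is $O(\log\log\frac1r)$. So \eqref{testQ} means $\kappa\ge\alpha$.
\end{proof}

A symmetric stable process of index greater than one hits zero, so the preceding control would get trapped. In the next proof, memory stored at an earlier time releases it.

\begin{thm}\label{stable}
Let $\mu(dz)=|z|^{-1-\beta}\one_{|z|<z_0}dz$ with $0<\beta<2$. Then $(1,1,0,\Gamma)$ is uniquely solvable if and only if $\beta\le1$.
\end{thm}
\begin{proof}
For $\beta\le1$ the function $H$ is bounded, and Theorem \ref{main} applies. Let $\beta>1$, fix $\gamma\in(\beta-1,1)$, and put
$$
r_n=2^{-n},\qquad\delta_n=r_nn^{-4/(1-\gamma)},\qquad\varepsilon_n=r_n^{(1+\beta)/2},\qquad I_n=\big(\tfrac1{n+1},\tfrac1n\big].
$$
We apply Lemma \ref{realize} with $\rho_j=2r_j$. The construction has stages $n=j,j-1,\dots,n_0$, where $n_0>1/T$ is large and fixed. Stage $n$ takes place on $I_n$. It starts with $|M|\ge2r_n$ and aims to reach $|M|\ge2r_{n-1}$.

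Step 1: The control. Let $f=r_n$ on the first half of $I_n$, for each stage $n$, and $f=0$ elsewhere. Put $g=Jf$. On $I_n$ we have $0\le g\le r_n/2$. On the second half of $I_n$,
$$
-g'(t)=\alpha(1-\alpha)\int_0^tf(s)(t-s)^{\alpha-2}ds\gtrsim r_n .
$$
Let $S_n$ be a periodic union of intervals with density $\varepsilon_n$. Choose its period below $r_n$ and so small that $J\one_{S_n\cap I_n}\le2\varepsilon_n$ on $[0,T]$. During stage $n$, $w$ will vanish off $S_n$. Hence $|Jw|\lesssim\varepsilon_n=o(\delta_n)$ on $I_n$.

On the first half of $I_n$ let $w=0$. There $|Y|\ge r_n=f$. On the second half, repeat the following \emph{attempt}. Wait, with $w=0$, until $|M+g|\ge4\delta_n$. This takes time $\lesssim\delta_n/r_n$. Let $g_*$ be the value of $g$ at that moment, and put $X=M+g_*$. Then run
$$
w(t)=-\one_{S_n}(t)\sgn X(t-)
$$
until $|X|\le2\delta_n$ (failure) or $|X|\ge3r_{n-1}$ (success). After a success $|M|\ge2r_{n-1}$, and we keep $w=0$ until the next stage.

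Let $k_n=\lceil n(r_n/\delta_n)^\gamma\rceil$. We abort, setting $w=f=0$ from then on, if $k_n$ attempts fail or if their total running time reaches $r_n^{(\beta-1)/4}$. The total waiting time is $\lesssim k_n\delta_n/r_n\lesssim n^{-3}$, so the attempts fit into the second half of $I_n$. During a run, $|g-g_*|\le2r_n^{1+\alpha(\beta-1)/4}=o(\delta_n)$ by Lemma \ref{frac}(i). Thus $Y$ and $X$ have the same sign, and (i) holds.Step 2: The probability of aborting. For the untruncated symmetric stable generator, $|x|^{\beta-1}$ is harmonic away from $0$. As $|x|^\gamma$ is a strictly convex function of it, the generator maps $|x|^\gamma$ to a positive multiple of $|x|^{\gamma-\beta}$. Take $\psi(x)=\min(|x|,c_2r_n)^\gamma$ with $c_2$ a large constant. On $|x|\le3r_{n-1}$, this cap changes the generator by $O((c_2r_n)^{\gamma-\beta})$. Truncating the jumps changes it by $O((c_2r_n)^\gamma)$. So the generator $\cL$ of $Z$ satisfies
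$$
\cL\psi\gtrsim r_n^{\gamma-\beta}\qquad\text{on }0<|x|\le3r_{n-1}.
$$

Apply optional stopping to a run with no time limit, conditionally on its past. The expected time that it spends in $S_n$ is $\lesssim r_n^\beta$. Its expected duration is therefore $\lesssim r_n^\beta/\varepsilon_n+r_n\lesssim r_n^{(\beta-1)/2}$. Its probability of success is at least
$$
\frac{(4\delta_n)^\gamma-(2\delta_n)^\gamma}{(c_2r_n)^\gamma}\gtrsim\Big(\frac{\delta_n}{r_n}\Big)^\gamma .
$$
So the probability of aborting in stage $n$ is $\lesssim e^{-c_3n}+k_nr_n^{(\beta-1)/4}$ for some $c_3>0$. This is summable, and (iii) holds for large $n_0$.

Step 3: Tightness. On $[1/n,T]$, the number of switches of $|w|$ and of $f$ is bounded independently of $j$. Each sign change within a run there requires a jump of $Z$ of size at least $4\delta_n$. On $[0,1/n]$ both functions have $L^2$ norm at most $n^{-1/2}$. Hence (ii) holds.
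\end{proof}

\section{Applications}

We apply the criteria to versions without strong monotonicity of the two models considered in \cite{ZZH}.

\subsection{A spatial price equilibrium with constant transport cost}

Consider one supply market and one demand market, with prices $x^1$ and $x^2$. The shipment $u$ lies in $[0,\bar u]$, and the unit transport cost is a constant $c$. Equilibrium means
$$
(x^1-x^2+c)(v-u)\ge0,\qquad\forall v\in[0,\bar u].
$$
The mapping does not depend on $u$, so it is not strongly monotone. Suppose that shipments raise the supply price and lower the demand price through the memory term. Then $C=(1,-1)$ and $E=(e_1,-e_2)^T$ with $e_1,e_2>0$, so $CE>0$.

Suppose first that the spread $x^1-x^2$ satisfies a closed scalar equation of the form \eqref{S}, with no shipment in the Brownian term. Theorem \ref{main} then gives a unique equilibrium whenever the integral test holds. Shipments may, for instance, scale truncated symmetric Cauchy shocks.

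Suppose instead that the coefficients may depend on both prices in any Lipschitz way. By Theorem \ref{criterion}, a unique equilibrium is guaranteed exactly when $\Sigma=0$ and $\nu(\Gamma\neq0)<\infty$. The counterexample transfers to this model by translating $u$ and $x$.

\subsection{A multi-agent system}

Let each of $p\ge2$ agents have a scalar state $x^i$ and choose $u^i$ in a compact interval. At each time the agents play a Nash equilibrium for the instantaneous costs $x^iu^i+\theta^i(u)$. Assume that $\theta^i$ is continuously differentiable and that $\Phi=(\partial_{u^i}\theta^i)_i$ is monotone. With dynamics as in \eqref{S} and $E=I$, this is system \eqref{S} with $C=I$.

By Theorem \ref{finite}, the equilibrium trajectory exists and is unique if $\Sigma=0$ and the strategies act only on jumps of finite total intensity. By Theorem \ref{stab}, when $\Gamma=0$ the states are also stable under uniform perturbations of the marginal costs and Mosco perturbations of the strategy sets.

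\section{Conclusion}

For the control-affine system \eqref{S}, with compact $K$ and symmetric positive definite $CE$, the noise that a merely monotone multiplier can carry depends on the dimension of the state. In dimension at least two, it is exactly the jump noise of finite intensity. In dimension one, the fractional drift compensates for infinitely many controlled jumps under the test \eqref{osgood}, and this test is exact for the two classes in Theorems \ref{onesided} and \ref{stable}.

We have not obtained an exact scalar criterion for arbitrary L\'evy measures. The sign of the jumps should matter, as it does without memory \cite{LM,Fo}. Unbounded constraint sets and state-dependent matrices are also not treated here.

\end{document}
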